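# Optimising expectation with window mean-payoff guarantees on other time scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaba and Guha showed how to maximise the expected window mean payoff in a Markov decision process under a sure, almost-sure or probabilistic guarantee on the same quantity. We ask what happens when the guarantee and the expectation use different time scales, as with an hourly minimum and a daily average. Our guarantee consists of $k$ fixed window conditions on one payoff function, each with its own length and threshold. Lengths are in unary and payoffs in binary.

For all three kinds of guarantee, the expected fixed window value, for any further window length, can be optimised in time $n^{O(k)}$ on inputs of size $n$. The same holds for the bounded window value, using the recent polynomial-time algorithms for mean-payoff games. For the expected classical mean payoff, the problems are PSPACE-complete already for $k=1$. When $k$ is part of the input, all these problems are PSPACE-complete, and the exponent $O(k)$ is optimal under the Exponential Time Hypothesis.

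## 1 Introduction

**Beyond worst-case synthesis.** A controller is often asked to do well on average while never falling below a minimum. The beyond worst-case framework [BFRR17] formalises this for Markov decision processes (MDPs). In its variants, the minimum must hold almost surely [CR15] or with a given probability [CKK17].

**Window mean payoff.** A window condition [CDRR15] requires every shortfall with respect to a rate $\alpha$ to be made up within $\ell$ steps. Gaba and Guha [GG25] solved the three synthesis problems above for window objectives. In their work, one window length serves for both the guarantee and the expectation.

The length is a time scale, and the two requirements need not share it. The power plant of [GG25] may owe a hospital a small supply every hour and a railway a larger supply every day, while being paid for its weekly output. This leads to our question: *does synthesis remain tractable when the guarantee and the expectation use different time scales?*

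**Contributions.** We answer this for guarantees made of $k$ fixed window conditions, with lengths in unary. The answer is the same for sure, almost-sure and probabilistic guarantees (Theorems 11, 13 and 14).

| Maximised in expectation | Fixed $k\ge1$ | $k$ in the input |
|---|---|---|
| Fixed window value, any length | PTIME | PSPACE-complete |
| Bounded window value | PTIME, using [Com26] | PSPACE-complete |
| Classical mean payoff | PSPACE-complete | PSPACE-complete |

The polynomial algorithms run in time $n^{O(k)}$. Under the Exponential Time Hypothesis (ETH), no algorithm runs in time $f(k)\,n^{o(k)}$.

The difficulty is that windows of several scales are open at once, and each deficit has exponentially many possible values. We avoid storing deficits by means of a *rewind game*. This is an energy game in which the player proves that a window has closed by going back to the position where it opened and paying for the elapsed time.

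**Related work.** The extended version [GG26] of [GG25] adds sure-almost-sure and sure-limit-sure problems, again with the same window objective on both sides. Window objectives in MDPs were first studied in [BGR19, BDOR20].

Several scales can be encoded as several payoff dimensions. Multi-dimensional window games are EXPTIME-complete in general, and the algorithms of [CDRR15, BHR16] are exponential in the bit length of the payoffs already in two dimensions. To our knowledge, these were the best bounds available for two scales. Expected mean payoff has also been optimised under $\omega$-regular guarantees [AKV16], but the standard automaton for a window guarantee has exponential size.

Mean-payoff games were recently shown to be solvable in polynomial time by OpenAI; see the preprint [Com26, Theorem 1]. We use this only for the bounded window value. Without it, that entry of the table reads NP ∩ coNP [ZP96].

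We borrow several techniques:

- Passing from probabilistic to sure satisfaction of window objectives follows [BGR19, BDOR20, GG26].
- Our linear program is of the kind used in [CKK17, GG25].
- Nested binary search for fixed points appears in [DQY11, ACS14].
- Deleting parts of a history resembles the cycle removal of [EM79].
- The hardness result of [HK15] was applied to direct window objectives in [BGR19, BDOR20].

**Organisation.** Sections 2 and 3 give the definitions. Section 4 solves games with several scales, and Section 5 applies this to MDPs. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Preliminaries

**MDPs and games.** An MDP $\mathcal M$ is a finite directed graph $(V,E)$ without deadlocks, with payoffs $w\colon E\to\mathbb Z$ bounded in absolute value by $W\ge1$. Each vertex either belongs to the player or is probabilistic. A probabilistic vertex $v$ has a rational distribution $\mathbb P(v)$ whose support is its set of successors. Giving these vertices to an adversary turns $\mathcal M$ into a game.

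Strategies may use memory and randomisation, including randomised memory updates. A strategy satisfies an objective *surely* if all runs consistent with it do. For a path $v_0v_1\cdots$, we write $w(a,b)$ for the total payoff between positions $a$ and $b$. The set of vertices that a run $\pi$ visits infinitely often is $\inf(\pi)$.

**Window mean-payoff objectives.** The $\alpha$-window opened at position $a$ *closes* at the least $b>a$ with $w(a,b)\ge\alpha(b-a)$. Subtracting $w(a,r)$ gives the inductive property of [CDRR15]: $w(r,b)\ge\alpha(b-r)$ for all $a\le r<b$. Hence:

> **(N)** If the $\alpha$-window opened at $a$ closes at $b$, then for every $\alpha'\le\alpha$, every $\alpha'$-window opened in $[a,b)$ closes by $b$.

A *scale* is a pair $(\ell,\alpha)$ with $\ell\ge1$ and $\alpha\in\mathbb Q$. A *violation* of it is an infix of length $\ell$ in which the $\alpha$-window opened at the first position does not close. A *profile* $\Pi$ is a finite nonempty set of scales.

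A run is in $\mathsf{Dir}(\Pi)$ if it has no violation of a scale in $\Pi$. It is in $\mathsf{FWMP}(\Pi)$ if it has only finitely many. We write $D(\Pi)$ and $S(\Pi)$ for the sets of vertices from which the player can surely satisfy $\mathsf{Dir}(\Pi)$ and $\mathsf{FWMP}(\Pi)$, respectively.

The fixed window, bounded window and classical mean-payoff values of a run are

$$\varphi_\ell=\sup\{\alpha : \pi\in\mathsf{FWMP}(\{(\ell,\alpha)\})\},\qquad \varphi_{\mathsf B}=\sup_\ell\varphi_\ell,\qquad \varphi_{\mathsf{MP}}=\liminf_{b\to\infty} \frac{w(0,b)}b .$$

They are prefix-independent, and $-W\le\varphi_\ell\le\varphi_{\mathsf B}\le\varphi_{\mathsf{MP}}\le W$.

**Energy games.** Consider a finite game with integer weights $\omega$. A *potential* is a map $X$ from positions to $\mathbb N\cup\{\infty\}$ such that $X(q)\le X(p)+\omega(p,q)$ holds for some successor $q$ of each player position $p$, and for all successors $q$ of each adversary position $p$. There is a least potential. We call a position *winning* if its least potential is finite.

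**Lemma 1** ([EM79, BCDGR11]). *From a winning position, the player can keep the total weight bounded below. From any other position, the adversary can keep the total weight after $m$ moves at most $C-\delta m$ for all $m$, for some constants $C$ and $\delta>0$.*

So the winning positions are those of the mean-payoff game with threshold $0$.

**Classical mean payoff.** Deterministic memoryless strategies are optimal for $\varphi_{\mathsf{MP}}$, both in the worst case [EM79] and in expectation [Put94].

An *end component* is a strongly connected subgraph that contains all out-edges of its probabilistic vertices. The optimal expected mean payoff inside an end component $C$ is the same number $g(C)$ from all its vertices. Under any strategy, the edges taken infinitely often almost surely form an end component $C$ [BK08], and almost surely $\varphi_{\mathsf{MP}}\le g(C)$. The last claim follows from the optimality equation of $C$ [Put94] and the strong law for bounded martingale differences.

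## 3 Problem definition

The input consists of an MDP, a vertex $v_{\mathrm{init}}$, a profile $\Pi$ with $k$ scales, an objective $\varphi\in\{\varphi_\ell,\varphi_{\mathsf B},\varphi_{\mathsf{MP}}\}$ and a rational $\beta$. We ask whether the supremum of $\mathbb E^\sigma[\varphi]$ is at least $\beta$, where $\sigma$ ranges over the strategies that satisfy $\mathsf{FWMP}(\Pi)$:

- surely, for **beyond worst-case (BWC) synthesis**;
- with probability at least a given $p$, for **beyond probability threshold (BPT) synthesis**;
- with probability $1$, for **beyond almost-sure (BAS) synthesis**.

If there is no such strategy, the answer is no. Window lengths are in unary and all other numbers in binary. We write $n$ for the input size and $L$ for the largest window length. The fixed window problems of [GG25] are the case $\Pi=\{(\ell,\alpha)\}$ and $\varphi=\varphi_\ell$.

**Example 2.** A player vertex lies on three otherwise disjoint cycles, with payoffs $(3,3)$, $(0,4,0,12)$ and $(0,0,0,20)$. Repeating one of them gives $(\varphi_2,\varphi_4)=(3,3)$, $(2,4)$ and $(0,5)$, respectively.

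Take $\Pi=\{(2,2)\}$ and $\varphi=\varphi_4$. Every vertex is in $S(\Pi)$, so pruning the losing vertices and then optimising, as is done for one scale, gives $5$. The correct value is $4$, because the third cycle may be used only finitely often. The optimal cycle is not the best one for either scale alone.

It matters that the scales share a payoff function. With two unrelated payoff functions, satisfying two window conditions is NP-hard even with unary lengths. Indeed, given a subset-sum instance $a_1,\dots,a_m,T$, build a cycle of choices that starts with payoff $(-1,-1)$, lets the player charge each $-a_i$ to one coordinate, and ends with $(T+1,\sum_i a_i-T+1)$. Both $0$-windows close within the cycle exactly when the numbers charged to the first coordinate sum to $T$.

## 4 Games with several time scales

Fix $\Pi=\{(\ell_1,\alpha_1),\dots,(\ell_k,\alpha_k)\}$ with $\alpha_1\le\dots\le\alpha_k$.

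### 4.1 The rewind game

In this subsection we scale payoffs and thresholds so that all are integers.

A *record* is a tuple $c=((u_1,t_1),\dots,(u_k,t_k))$. Entry $i$ tracks an $\alpha_i$-window that was opened at vertex $u_i$ and has age $t_i$. We use three operations:

- $c+1$ increases every age by one.
- $\mathrm{reset}_i(c,v)$ replaces entries $1,\dots,i$ by $(v,0)$.
- $\mathrm{back}_i(c)$ replaces entries $1,\dots,i$ by $(u_i,0)$ and subtracts $t_i$ from the other ages.

The rewind game $\mathcal R$ has *move positions* $[v,c]$, *check positions* $\langle v,c\rangle$ and *reply positions* $\langle v,c,i\rangle$ for $1\le i\le k$. We write $[v]$ for the move position at $v$ whose entries are all $(v,0)$. The *$i$-th anchor* of a position with record $c$ is $A_i(c)=[u_i,\mathrm{back}_i(c)]$.

| Edge | From | Owner | To | Weight |
|---|---|---|---|---|
| step | $[v,c]$ | owner of $v$ | $\langle v',c+1\rangle$, for $(v,v')\in E$ | $w(v,v')$ |
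| restart | $\langle v,c\rangle$ | adversary | $[v]$ | $0$ |
| challenge | $\langle v,c\rangle$ | adversary | $\langle v,c,i\rangle$ | $0$ |
| wait | $\langle v,c,i\rangle$ | player | $[v,\mathrm{reset}_{i-1}(c,v)]$, if $t_j<\ell_j$ for all $j\ge i$ | $0$ |
| rewind | $\langle v,c,i\rangle$ | player | $A_i(c)$ | $-\alpha_it_i$ |

We keep only the positions reachable from some $[v]$. By induction, these satisfy $t_1\le\dots\le t_k$, and entries of equal age are equal. At a move position $[v,c]$, moreover, $t_j<\ell_j$ for all $j$, and entries of age $0$ are $(v,0)$. So $\mathcal R$ has size $n^{O(k)}$. The definitions also give:

> **(A)** Steps and challenges do not change $A_j$. Neither do waits and rewinds of index $i\le j$. A move position with $t_j=0$ is its own $j$-th anchor.

For $U\subseteq V$, the game $\mathcal R_U$ is obtained by redirecting the restart edge of each $\langle v,c\rangle$ to a sink. The sink has a loop of weight $0$ if $v\in U$, and of weight $-1$ otherwise. Let

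$$\Phi(U)=\{v : [v]\text{ is winning in }\mathcal R_U\}.$$

**Lemma 3.**

*(a) If $U\subseteq\Phi(U)$, then $U\subseteq D(\Pi)$.*

*(b) If $[v]$ is winning in $\mathcal R$, then the player can surely satisfy $\mathsf{Dir}(\Pi)\cap\{\varphi_{\mathsf B}\ge0\}$ from $v$.*

*In both cases, a deterministic strategy whose memory is a record suffices.*

*Proof.* Let $X$ be the least potential of $\mathcal R_U$ in case (a), and of $\mathcal R$ in case (b). Along the run $v_0v_1\cdots$, the strategy maintains a move position $p_b$ at $v_b$ with $X(p_b)<\infty$. Initially $p_0=[v_0]$.

At her own vertices, the player chooses $v_b$ so that the check position $q_b=\langle v_b,c\rangle$ following $p_{b-1}$ satisfies

$$X(q_b)\le X(p_{b-1})+w(v_{b-1},v_b).\tag{1}$$

At the other vertices, every successor satisfies (1). Next, let $i$ be the least index such that

$$X(q_b)<X(A_i(c))+\alpha_it_i.\tag{2}$$

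There are two cases.

- Suppose $i$ exists. We have $X(\langle v_b,c,i\rangle)\le X(q_b)$, so by (2) the rewind edge does not satisfy the potential inequality. Hence the wait edge exists and satisfies it. Let $p_b$ be its target. Then $X(p_b)\le X(q_b)$.
- Otherwise put $i=k+1$ and $p_b=[v_b]$. In case (b), again $X(p_b)\le X(q_b)$. In case (a), finiteness of $X(q_b)$ forces $v_b\in U$, so $X(p_b)<\infty$.

We say that the scales $j<i$ are *reset* at time $b$. All scales are reset at time $0$. If $a_j$ is the last reset of scale $j$ before $b$, then $t_j=b-a_j$, and $A_j(c)=p_{a_j}$ by (A).

We claim that if scale $j$ is not reset at $b$, then

$$X(p_b)\le X(p_{a_j})+\alpha_j(b-a_j).\tag{3}$$

In this situation $i\le j$, so $a_j\le a_i<b$. By (2),

$$X(p_b)\le X(p_{a_i})+\alpha_i(b-a_i).$$

By induction on $b$, or trivially if $a_i=a_j$,

$$X(p_{a_i})\le X(p_{a_j})+\alpha_j(a_i-a_j).$$

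Since $\alpha_i\le\alpha_j$, these two inequalities give (3).

Now let $a<b$ be consecutive resets of scale $j$. Move positions have $t_j<\ell_j$, so resets recur and $b-a\le\ell_j$. Let $a\le r<b$. At every time $s$ strictly between $a$ and $b$ the first case applies, so $X(p_s)\le X(q_s)$. Summing (1) therefore gives

$$w(r,b)\ge X(q_b)-X(p_r).$$

Since (2) fails for $j$ at time $b$, we have $X(q_b)\ge X(p_a)+\alpha_j(b-a)$. By (3), we have $X(p_r)\le X(p_a)+\alpha_j(r-a)$. Hence $w(r,b)\ge\alpha_j(b-r)$, and the run is in $\mathsf{Dir}(\Pi)$.

In case (b), $X(p_s)\le X(q_s)$ holds at all times. So every infix has payoff at least $-C$, where $C$ is the largest finite value of $X$. Thus $\varphi_\ell\ge-C/\ell$ for all $\ell$, and $\varphi_{\mathsf B}\ge0$. ∎

**Lemma 4.**

*(a) $D(\Pi)\subseteq\Phi(D(\Pi))$.*

*(b) If the player can surely satisfy $\mathsf{Dir}(\Pi)\cap\{\varphi_{\mathsf{MP}}\ge0\}$ from $v$, then $[v]$ is winning in $\mathcal R$.*

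*Proof.* Let $\sigma$ be a strategy that surely satisfies the relevant objective from $v$. We may take it deterministic.

In the rewind game, the player maintains a path $h=v_0\cdots v_b$ consistent with $\sigma$, initially $v$. A step appends the new vertex, which she chooses by $\sigma$ when it is her turn. At $\langle v_b,c,i\rangle$, if $w(b-t_i,b)\ge\alpha_it_i$, she rewinds and deletes the last $t_i$ edges of $h$. Otherwise she waits.

We show that the following invariant holds at move positions: for every $j$, we have $u_j=v_{b-t_j}$, and the $\alpha_j$-window opened at $b-t_j$ has not closed in $h$.

Restarts and rewinds preserve it. Suppose she wants to wait at index $i$, and let $j\ge i$. Since $t_i\ge1$, the invariant at the preceding move position gives $w(b-t_j,b-t_i)\le\alpha_j(t_j-t_i)$. Therefore

$$w(b-t_j,b)<\alpha_j(t_j-t_i)+\alpha_it_i\le\alpha_jt_j.$$

So the window tracked by entry $j$ is still open. As $\sigma$ allows no violation, $t_j<\ell_j$. Hence the wait edge exists, and the invariant is preserved.

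The total weight of the play is always at least the payoff $w(h)$ of $h$. A step adds the same amount to both, and a rewind costs no more than the payoff that it deletes.

For (a), the path $h$ has at most $\ell_k$ edges until the first restart, so the total weight stays at least $-\ell_kW$. Since $\mathsf{Dir}(\Pi)$ is closed under suffixes, every vertex of $h$ is in $D(\Pi)$. A restart therefore leads to the sink of weight $0$. By Lemma 1, $[v]$ is winning.

For (b), suppose that $[v]$ is not winning, and let the adversary play as in Lemma 1. After $m$ moves, $w(h)\le C-\delta m$ and $|h|\le m$. In particular, $|h|\to\infty$.

Let $h'$ be $h$ without its last $t_k$ edges. Restarts extend $h'$, and all other moves leave it unchanged. So the paths $h'$ converge to a run consistent with $\sigma$. They satisfy $w(h')\le C+\ell_kW-\delta|h'|$, so this run has $\varphi_{\mathsf{MP}}\le-\delta$. This contradicts the choice of $\sigma$. ∎

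The games $\mathcal R_U$ can be solved without a general algorithm for mean-payoff games.

**Lemma 5.** *The least potential of $\mathcal R_U$ can be computed in time $n^{O(k)}$.*

*Proof.* Fix the values of the two sinks at $0$ and $\infty$. The *level* of a move position is its number of entries of age $0$. All other positions have level $0$.

Let $Z$ be a strongly connected set of non-sink positions that contains a cycle, and let $j$ be its highest level. We claim that $j\ge1$ and that only one position of $Z$ has level $j$.

A rewind of index $i$ leads to a position of level at least $i$. If $j=0$, then $Z$ contains no rewind. Then $t_k$ increases at each step and never decreases, which is impossible on a cycle. So $j\ge1$, and all rewinds in $Z$ have index at most $j$.

Each edge in $Z$ is thus of one of two kinds. Either it preserves both $A_j$ and $t_k-t_j$, or it is a wait of index above $j$ and strictly increases $t_k-t_j$. Strong connectivity excludes the second kind. So $A_j$ is constant on $Z$, and the claim follows from (A).

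We now compute least solutions of the potential constraints recursively, with the values of some positions held fixed. Process the strongly connected components of the remaining positions in reverse topological order. A component without a cycle is evaluated directly.

For any other component $Z$, let $r$ be its position of highest level. Given $x$, fix the value of $r$ at $x$, and recursively compute the least solution $X_x$ of the constraints on $Z\setminus\{r\}$. Call $x$ *feasible* if $X_x$ also satisfies the constraint at $r$. By monotonicity, the least solution on $Z$ is $X_x$ for the least feasible $x\in\mathbb N\cup\{\infty\}$.

Adding $1$ on $Z$ preserves every satisfied constraint on $Z$, so $X_{x+1}\le X_x+1$. Hence if $x$ is feasible, so is $x+1$, and binary search finds the least feasible value.

It remains to bound the search range. Let the game have $N$ positions and weights of absolute value at most $W'$. In a least solution, the finite values exceed the largest finite fixed value by at most $NW'$. Otherwise they would have a gap larger than $W'$ above that value, and all finite values above the gap could be lowered by $1$.

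Each recursive call lowers the highest level, so the recursion depth is at most $k$. All searches can therefore be confined to $[0,(k+1)NW']$. The total number of operations is the size of $\mathcal R_U$ times $O(\log((k+1)NW'))^k$. ∎

The map $\Phi$ is monotone. By Lemmas 3(a) and 4(a), its greatest fixed point is $D(\Pi)$, which is reached from $V$ in at most $|V|$ iterations. A mean-payoff threshold $\gamma$ is reduced to $0$ by subtracting $\gamma$ from all payoffs and all $\alpha_i$. Since $\varphi_{\mathsf B}\le\varphi_{\mathsf{MP}}$, we obtain the following.

**Theorem 6.**

*(i) The set $D(\Pi)$ can be computed in time $n^{O(k)}$.*

*(ii) For rational $\gamma$, the objectives $\mathsf{Dir}(\Pi)\cap\{\varphi_{\mathsf B}\ge\gamma\}$ and $\mathsf{Dir}(\Pi)\cap\{\varphi_{\mathsf{MP}}\ge\gamma\}$ have the same sure winning region. It is obtained by solving one mean-payoff game of size $n^{O(k)}$.*

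*In both cases, deterministic strategies with $O((|V|L)^k)$ memory states suffice, whatever the payoffs.*

### 4.2 Polynomial space for any number of scales

A *block* is a finite path that contains no violation and at whose last position the $\alpha_k$-window opened at its first position closes. A block has at most $\ell_k$ edges. By (N), every window of the profile opened inside a block closes inside it. So $\mathsf{Dir}(\Pi)$ is the set of infinite concatenations of blocks.

Let $\widehat{\mathcal M}$ be the finite MDP that simulates $\mathcal M$ while storing the current path. As soon as the stored path is a block or contains a violation, it is replaced by its last vertex. In the second case, we call the edge just taken *bad*. A run is in $\mathsf{Dir}(\Pi)$ exactly when it takes no bad edge. A run in $\mathsf{FWMP}(\Pi)$ takes only finitely many.

**Lemma 7.** *The following can be computed in polynomial space, for arbitrary $k$:*

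- *the set $D(\Pi)$;*
- *for each $v\in D(\Pi)$, the best worst-case and the best expected mean payoff among strategies that surely satisfy $\mathsf{Dir}(\Pi)$ from $v$.*

*Both optima are rationals of polynomial size and are attained by deterministic finite-memory strategies. The worst-case optimum has denominator at most $|V|L$.*

*Proof.* A *block strategy* on $U\subseteq V$ consists of a tree of paths from each $u\in U$. The tree selects one successor at player vertices and all successors at probabilistic vertices. Its branches must be blocks ending in $U$. Playing such trees one after another surely satisfies $\mathsf{Dir}(\Pi)$.

Conversely, the strategies that surely satisfy $\mathsf{Dir}(\Pi)$ are those of the sub-MDP of $\widehat{\mathcal M}$ in which bad edges are surely avoided. In this sub-MDP, deterministic memoryless strategies are optimal for both criteria. Such a strategy is a block strategy on $D(\Pi)$.

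The *summary* of a tree gives its expected payoff. For each pair $(u',t)$, it also gives the total probability and the least payoff of the branches of length $t$ that end in $u'$. Summaries have polynomial size, because trees have depth at most $L$.

We can decide in polynomial space whether a summary comes from a valid tree. At each node, enumerate candidate summaries for the subtrees, check that they combine to the claimed one, and recurse. At each leaf, check that the branch is a block ending in $U$.

The summaries determine both values in polynomial time.

- The worst-case value is the least ratio of payoff to length over the reachable simple cycles of the multigraph on $U$ that the summaries describe. Such a cycle has total length at most $|V|L$.
- For the expectation, consider the induced Markov chain on $U$. In a bottom component with stationary distribution $(m_u)$, the mean payoff is almost surely $\sum m_ur_u/\sum m_u\tau_u$. Here $r_u$ and $\tau_u$ are the expected payoff and length of the tree at $u$. We weight these ratios by the probabilities of reaching the components.

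It thus suffices to enumerate all sets $U$ and all families of summaries. ∎

### 4.3 The prefix-independent guarantee

The iteration used for one scale in [CDRR15] extends to profiles.

**Lemma 8.** *The set $S(\Pi)$ can be computed in polynomial time from at most $|V|+1$ computations of $D(\Pi)$ in subgames. A deterministic finite-memory strategy wins on it.*

*Proof.* Let $B_0=\emptyset$. Let $D_j$ be the set $D(\Pi)$ of the subgame on $V\setminus B_j$. Let $B_{j+1}$ be the set from which the player can force a visit to $B_j\cup D_j$. Stop when $D_j=\emptyset$.

From $D_j$, the player avoids violations for as long as the adversary stays out of $B_j$. By induction, she wins from every $B_j$.

At termination, she cannot leave $V\setminus B_j$. From each vertex of this set, the adversary can force a violation without leaving it. He repeats this forever. ∎

## 5 Expected value with guarantees on other time scales

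We reduce all three problems to deciding where to stop and commit to a strategy of Section 4. For $v\in D(\Pi)$, the *stopping value* $\mu_\Pi(v)$ is defined as follows.

- If $\varphi=\varphi_\ell$, it is the largest $\gamma$ such that $v\in D(\Pi\cup\{(\ell,\gamma)\})$.
- If $\varphi=\varphi_{\mathsf B}$, it is the largest $\gamma$ such that $\mathsf{Dir}(\Pi)\cap\{\varphi_{\mathsf B}\ge\gamma\}$ can be satisfied surely from $v$.
- If $\varphi=\varphi_{\mathsf{MP}}$, it is the best expected mean payoff of a strategy that surely satisfies $\mathsf{Dir}(\Pi)$ from $v$.

The first maximum exists and has denominator at most $\ell$, because $\gamma$ is only compared with means of at most $\ell$ payoffs. By Theorem 6(ii), the second is the worst-case optimum of Lemma 7.

In each case, some deterministic finite-memory strategy from $v$ surely satisfies $\mathsf{Dir}(\Pi)$ and has expectation at least $\mu_\Pi(v)$. We call it the *final strategy* for $\Pi$ at $v$. Outside $D(\Pi)$, we put $\mu_\Pi=-\infty$.

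**Lemma 9.** *Under every strategy, almost every run $\pi\in\mathsf{FWMP}(\Pi)$ satisfies $\varphi(\pi)\le\max_{v\in\inf(\pi)}\mu_\Pi(v)$.*

*Proof.* Let $\Pi'$ be any profile and let $v\notin D(\Pi')$. The adversary wins a finite reachability game from $v$, so he can force a violation within some number $N$ of steps. After each visit to $v$, whatever the history, the random moves follow his strategy for $N$ steps with probability at least $p_{\min}^N$. Here $p_{\min}$ is the least transition probability.

Apply the conditional Borel–Cantelli lemma to visits at least $N$ steps apart. Almost surely, infinitely many visits to $v$ produce infinitely many violations. There are countably many profiles, so almost surely

$$\pi\in\mathsf{FWMP}(\Pi')\ \Longrightarrow\ \inf(\pi)\subseteq D(\Pi')\qquad\text{for all }\Pi'.$$

Suppose $\varphi$ is a window objective, and let $\gamma<\varphi(\pi)$ be rational. Then $\pi\in\mathsf{FWMP}(\Pi\cup\{(\ell',\gamma)\})$ for some $\ell'$, and we can take $\ell'=\ell$ if $\varphi=\varphi_\ell$. Hence $\mu_\Pi(v)\ge\gamma$ for every $v\in\inf(\pi)$.

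Suppose $\varphi=\varphi_{\mathsf{MP}}$, and view $\pi$ in $\widehat{\mathcal M}$. Almost surely, its recurring edges form an end component $C$ with $\varphi(\pi)\le g(C)$. This component has no bad edge, and it contains a stored path consisting of a single vertex $v\in\inf(\pi)$. Playing optimally inside $C$ from there shows that $g(C)\le\mu_\Pi(v)$. ∎

Write $\mu=\mu_\Pi$. Write $\nu=\mu_{\Pi_0}$ for the profile $\Pi_0=\{(1,-W)\}$, which every run satisfies.

### 5.1 Probabilistic guarantee

We use nonnegative variables $x_e$ for edges and $y_v,z_v$ for vertices. The variables $y_v$ and $z_v$ stand for the probabilities of stopping at $v$ with and without the guarantee. At a probabilistic vertex $v$, the expression $x_{(v,u)}$ abbreviates $\mathbb P(v)(u)\,x_v$ for a single variable $x_v$. The flow equations are

$$\mathbf 1_{v_{\mathrm{init}}}(v)+\sum_{(u,v)\in E}x_{(u,v)}=y_v+z_v+\sum_{(v,u)\in E}x_{(v,u)}\qquad(v\in V).\tag{4}$$

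Summing them gives $\sum_v(y_v+z_v)=1$.

The linear program $\mathcal L_p$ omits the variables $y_v$ with $v\notin D(\Pi)$. It maximises $\sum_v(\mu(v)y_v+\nu(v)z_v)$ subject to (4) and $\sum_vy_v\ge p$.

**Lemma 10.** *The program $\mathcal L_p$ is feasible if and only if some strategy satisfies $\mathsf{FWMP}(\Pi)$ with probability at least $p$. In that case, its optimum is the maximum of $\mathbb E^\sigma[\varphi]$ over these strategies.*

*Proof.* Take a feasible solution, and let $f_v$ be the common value of the two sides of (4). At $v$, choose between the two ways of stopping and the out-edges, with probabilities proportional to the terms on the right. At a probabilistic vertex, conditioned on not stopping, this agrees with $\mathbb P(v)$.

By induction on the number of steps, the expected number of visits to $v$ up to stopping is at most $f_v$. So the process stops almost surely, and its stopping probabilities are at most $y_v$ and $z_v$. Both families sum to $1$, so they are equal.

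After stopping, play the final strategy for $\Pi$ or for $\Pi_0$, accordingly. By prefix independence, the guarantee holds with probability at least $p$, and the expectation is at least the value of the solution.

Conversely, let $\sigma$ satisfy the guarantee with probability at least $p$. Give each run a label $\xi(\pi)$, breaking ties by a fixed order:

- If $\pi\in\mathsf{FWMP}(\Pi)$, the label is $(v,\mathrm{yes})$, where $v$ maximises $\mu$ on $\inf(\pi)$.
- Otherwise the label is $(v,\mathrm{no})$, where $v$ maximises $\nu$ on $\inf(\pi)$.

Let $y_v$ and $z_v$ be the probabilities of $(v,\mathrm{yes})$ and $(v,\mathrm{no})$. Then $\sum_v y_v\ge p$. By Lemma 9 for $\Pi$ and $\Pi_0$, we have $y_v=0$ outside $D(\Pi)$, and the objective of $\mathcal L_p$ at $(y,z)$ is at least $\mathbb E^\sigma[\varphi]$.

It remains to extend $(y,z)$ to a solution of (4). The set $K$ of vectors that extend to a nonnegative solution, with all $y_v$ allowed, is a projection of a polyhedron. So it is closed. It contains the stopping distribution of every rule that stops within bounded time: take for $x_e$ the expected number of traversals of $e$ before stopping.

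Let $\varepsilon>0$. As $\xi$ is measurable and takes finitely many values, there are $N$ and a function $\xi'$ of the first $N$ steps with $\Pr(\xi'\ne\xi)<\varepsilon$. Play $\sigma$. After step $N$, stop at the first visit to the vertex named by $\xi'$, in the way that $\xi'$ prescribes. If this has not happened by step $N'$, stop anyway.

The vertex named by $\xi$ is visited infinitely often. So for large $N'$, this rule agrees with $\xi$ with probability at least $1-2\varepsilon$. Hence $(y,z)$ is a limit of points of $K$, and lies in $K$. ∎

### 5.2 Almost-sure guarantee

For BAS we solve $\mathcal L_1$. Here all $z_v$ vanish, and (4) implies $\sum_v y_v=1$. So we may delete the $z_v$ and keep only the constraints (4).

Take a basic optimal solution, and let $F=\{v: f_v>0\}$. The columns of its positive variables are linearly independent and are supported on the rows in $F$. So there are at most $|F|$ positive variables. Each vertex in $F$ has at least one on the right of its equation, and hence exactly one. The strategy of Lemma 10 is then deterministic.

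### 5.3 Sure guarantee

If $v_{\mathrm{init}}\notin S(\Pi)$, the answer is no. Otherwise, we solve $\mathcal L_1$ in the sub-MDP on $S(\Pi)$. This restriction does not change $\mu$, since final strategies for $\Pi$ stay in $D(\Pi)\subseteq S(\Pi)$.

A strategy that surely satisfies the guarantee never leaves $S(\Pi)$. By Lemma 10, its expectation is at most the optimum of the program.

Conversely, take the deterministic strategy of Section 5.2. If it has not stopped after $N$ steps, switch to the strategy of Lemma 8. Every outcome now satisfies the guarantee. The loss in expectation is at most $2W$ times the probability of switching, which tends to $0$ as $N\to\infty$. So the optimum equals the BWC supremum.

**Running time analysis.** The linear programs have polynomial size, so only $D(\Pi)$, $S(\Pi)$, $\mu$ and $\nu$ remain to be computed. The two sets are given by Theorem 6(i) and Lemma 8.

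For the window objectives, the finite stopping values lie in $[-W,W]$ and have denominator at most $|V|L$. For each denominator, we find the best numerator by binary search. Each test uses Theorem 6 with at most $k+1$ scales.

With Lemma 7 in place of Theorem 6, the whole computation takes polynomial space, for all three objectives and any $k$.

**Memory requirements.** Before stopping, no memory is needed except the step counter for BWC. Afterwards, the strategy remembers which final strategy it is playing. For the window objectives, it also remembers one record.

**Theorem 11.** *With $k$ scales and unary window lengths, BWC, BPT and BAS synthesis can be solved:*

1. *in time $n^{O(k)}$ for $\varphi_\ell$;*
2. *in time $n^{O(k)}$ with an oracle for mean-payoff games for $\varphi_{\mathsf B}$, and hence in time $n^{O(k)}$ by [Com26];*
3. *in polynomial space for all three objectives, even if $k$ is part of the input.*

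*When the guarantee is achievable, there are finite-memory strategies that are optimal for BPT, optimal and deterministic for BAS, and $\varepsilon$-optimal and deterministic for BWC. For BPT and BAS with a window objective, $(|V|L)^{O(k)}$ memory states suffice.*

## 6 Lower bounds

The model of [GG25] makes player and probabilistic vertices alternate. Our hardness results transfer to it as follows. Subdivide each edge by a probabilistic vertex, and give both halves the original payoff. Replace each original probabilistic vertex by one player copy per out-edge, and draw the copy at the preceding midpoint. Finally, double all window lengths. The partial sums of the new run interpolate those of the old run linearly, up to a factor $2$. Together with the inductive property, this shows that all our objectives are preserved.

### 6.1 Many scales

We first show that each scale can store a number and later compare it with another. Fix $N\ge1$, put $K=N+1$, and let

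$$\Pi_k=\{(2i,\,2Ki):1\le i\le k\}.$$

Consider an MDP with layers $-k-1,\dots,k+1$, in which each edge leads to the next layer. The first and last layers are one and the same vertex $s$. A *round* is a path from $s$ to the next visit of $s$.

Each vertex $v$ has a *mark* $d(v)\in\{0,\dots,N\}$, with $d(s)=0$. For $j\ge0$, put $b_{-j}=-Kj^2$ and $b_j=3Kj^2$. An edge $(v,v')$ from layer $t$ to layer $t+1$ has payoff

$$b_{t+1}-b_t+d(v')-d(v).$$

**Lemma 12.** *Let $d_t$ be the mark seen in layer $t$ during a round. A violation of the scale $(2i,2Ki)$ starts in this round if and only if $d_i<d_{-i}$.*

*Proof.* Consider the $2Ki$-window opened in layer $-i$. In layer $t$, its payoff minus $2Ki(t+i)$ equals $d_t-d_{-i}-G_t$, where

$$G_{-j}=K(i-j)^2,\qquad G_j=K(i-j)(i+3j)\qquad(0\le j\le i).$$

For $-i<t<i$ we have $G_t\ge K>N$, so the window is still open. Since $G_i=0$, it closes within $2i$ steps exactly when $d_i\ge d_{-i}$.

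Suppose it does close. By (N), the windows opened between layers $-i$ and $i$ close in time as well. An edge leaving a layer $-j$ with $j>i$ has payoff at least $K(2i+1)-N>2Ki$. An edge leaving a layer $j\ge i$ has payoff at least $3K(2i+1)-N>2Ki$. So all other $2Ki$-windows of the round close in one step. ∎

**Theorem 13.** *If $k$ is part of the input, then BWC, BPT and BAS synthesis are PSPACE-complete for each of the three objectives, even with unary payoffs and thresholds. Under ETH, none of them can be solved in time $f(k)\,n^{o(k)}$ for a computable function $f$.*

*Proof.* Take a quantified constraint formula with variables $x_1,\dots,x_m$ over $\{0,\dots,N\}$, quantified in this order. Each constraint is given by a nonempty list of allowed tuples. Let $k=2m$ and $a_j=k-2j+2$. All distributions below are uniform.

- *Writing.* For each value $e$ of $x_j$, layer $-a_j$ has a vertex marked $e$. Its only successor is a vertex in layer $-(a_j-1)$ marked $N-e$. Each vertex in the layer before $-a_j$ has an edge to every vertex of layer $-a_j$. It belongs to the player if $x_j$ is existential, and is probabilistic otherwise.
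- *Choosing a constraint.* Layer $0$ has one player vertex per constraint. Each vertex of layer $-1$ chooses one of them at random.
- *Reading.* For each allowed tuple, a path leads from the constraint's vertex through layers $1,\dots,k$ to $s$. If the tuple assigns $e'$ to $x_j$, the path has mark $e'$ in layer $a_j$ and mark $N-e'$ in layer $a_j-1$. Its other marks are $N$.

For a variable of the chosen constraint, Lemma 12 imposes $e'\ge e$ and $N-e'\ge N-e$. So a round is free of violations exactly when the chosen tuple agrees with the values written. Hence $s\in D(\Pi_k)$ if and only if the formula is true.

If $s\in D(\Pi_k)$, the guarantee can be met surely. Otherwise, since every run visits $s$ infinitely often, the proof of Lemma 9 shows that every strategy meets it with probability $0$. With $\beta=-W$ and any $p>0$, all three problems therefore decide the formula.

Quantified Boolean formulas in 3-CNF give PSPACE-hardness, with $N=1$. Membership is Theorem 11.

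The existence of an $m$-clique in a graph with $N+1$ vertices is expressed by $m$ existential variables and one adjacency constraint per pair. The resulting instance has $k=2m$ and size polynomial in $N+m$. Under ETH, there is no $f(m)N^{o(m)}$ algorithm for $m$-clique [CHKX06]. ∎

**Memory requirements.** The same construction shows that memory with exponent linear in $k$ is necessary for deterministic strategies. Make all variables random, and let layer $0$ be a single vertex. In the remaining layers, let the player choose a value $e'$ freely for each variable. This MDP has $O(kN)$ vertices, and the player must repeat all $k/2$ values.

Suppose she has fewer than $(N+1)^{k/2}$ memory states. Then in each round, two assignments lead to the same memory state in layer $0$, and hence to the same replies. So each round has a violation with conditional probability at least $(N+1)^{-k/2}$, and the guarantee fails almost surely.

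### 6.2 Expected classical mean payoff

We use the following result [HK15, Theorem 7]. The input is an acyclic MDP with a start $s$, a target $t$ at which all maximal paths end, nonnegative integer costs in binary, a budget $B$ and a rational $\tau$. It is PSPACE-hard to decide whether some strategy keeps the total cost at most $B$ with probability at least $\tau$.

**Theorem 14.** *BWC, BPT and BAS synthesis for $\varphi_{\mathsf{MP}}$ are PSPACE-complete already for one scale, with its length in unary and the payoffs in binary.*

*Proof.* Membership is Theorem 11. For hardness, take an instance as above. By adding a step counter and edges of cost $0$, we may assume that all paths from $s$ to $t$ have the same length $m$.

Let $C\ge B$ bound the cost of every path, and let $Q$ be the product of the denominators of the transition probabilities. The best probability $p^*$ of staying within budget is attained by a deterministic strategy, so it is a multiple of $1/Q$. Round $\tau$ up to such a multiple, and put $H=Q(C+1)$.

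Turn each cost $c$ into the payoff $-c$. Add an initial vertex $s_0$ with an edge of payoff $-1$ to $s$. At $t$, the player has two ways back to $s_0$. Each takes three edges, of which the first two have payoff $0$.

- On the *safe* way, the last payoff is $C+1$.
- On the *risky* way, a fair coin decides whether the last payoff is $B+1$ or $2(C+1+H)-(B+1)$.

A round from $s_0$ to $s_0$ has length $\ell=m+4$. Let $\Pi=\{(\ell,0)\}$ and $\beta=H\tau/\ell$.

Let $\kappa$ be the cost incurred in a round. Every nonempty proper prefix of the round has negative payoff. By (N), a violation starts in the round exactly when its total payoff is negative. This happens exactly when the player takes the risky way, $\kappa>B$, and the coin gives $B+1$. So a strategy from $s_0$ surely satisfies $\mathsf{Dir}(\Pi)$ if and only if it takes the risky way only when $\kappa\le B$.

The expected payoff of a round is

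$$C-\mathbb E[\kappa]+H\Pr(\text{risky}).$$

Suppose $p^*\ge\tau$. In each round, the player follows an optimal strategy for the budget and takes the risky way whenever $\kappa\le B$. The guarantee holds surely. By the law of large numbers, the expected mean payoff is at least $Hp^*/\ell\ge\beta$.

Suppose $p^*<\tau$, so that $p^*\le\tau-1/Q$. Under any strategy that surely satisfies $\mathsf{Dir}(\Pi)$, each complete round has expected payoff at most $C+Hp^*\le H\tau-1$. By Fatou's lemma, $\mu_\Pi(v)\le\beta-1/\ell$ for every $v$. By Lemma 9, every strategy that satisfies $\mathsf{FWMP}(\Pi)$ almost surely has expectation at most $\beta-1/\ell$.

This proves hardness for BWC and BAS, and BAS is the case $p=1$ of BPT. ∎

## 7 Conclusion

The polynomial-time results of [GG25] do not depend on the guarantee and the expectation sharing a window. They extend to any fixed number of time scales on one payoff function, with lengths in unary. The problems become PSPACE-complete when the number of scales is unbounded, or when the classical mean payoff is maximised in expectation.

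We have not treated window lengths given in binary. Nor have we treated the reverse combination, in which a long-run guarantee constrains a short-window expectation.
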